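\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tO}{\tilde O}
\newcommand{\G}{\mathscr G}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{\Large Asymptotically Optimal Sequential Tests\\ with Groups of Unpredictable Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Two simple hypotheses are tested on i.i.d.\ data arriving in groups of random size. The random sequential probability ratio test is optimal if the sizes are i.i.d.\ with a known distribution and the error probabilities are averaged over them. We construct a test which does not use this distribution and has error probabilities at most $\alpha$ and $\beta$ for \emph{every} sequence of sizes.

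Suppose that the sizes are i.i.d., bounded and independent of the data, that the log-likelihood ratio has a bounded density and an exponential moment, and that $\alpha,\beta\to0$ with $\log\alpha\asymp\log\beta$. Under each hypothesis, the average cost of the test is then within $O(|\log\alpha|^{-1/2})$ of the minimum for a known distribution. We find the constant in this term and prove that no test with the same guarantee has a smaller one. Under a further condition, met by normal data with non-constant sizes, every error-spending test exceeds the minimum by an amount bounded away from zero. So does every test that remains valid for data-dependent sizes.}

\medskip
{\small\noindent\textbf{Keywords:} Conditional validity; Error spending; Group-sequential tests; Optimal stopping; Renewal theory}

\medskip
{\small\noindent\textbf{Subject Classifications:} 62L10, 62L15, 60G40, 60K05.}

\section{Introduction}

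This article deals with sequential testing of two simple hypotheses when the data come in groups whose sizes the statistician neither controls nor foresees. \citet{MdS} modelled the sizes as random variables independent of the data, and proposed the random sequential probability ratio test (RSPRT). \citet{NP} showed that for i.i.d.\ sizes it has the optimum property of \citet{WW}: no test with the same or smaller error probabilities is cheaper under either hypothesis.

Two features limit the use of that theorem. The distribution of the sizes is needed to set the thresholds, and the error probabilities are averages over the sizes. The sizes are ancillary, however, and in clinical trials one normally requires error control for the sizes that actually occur. We call a test with this property \emph{conditionally valid}.

The standard way to obtain such tests is the error spending of \citet{LD}. Efficiency under unpredictable sizes was studied numerically by \citet{J87} and by \citet{EJ}; the latter interpolate the spending function of an optimal test. Another way is to use test martingales, such as the boosted likelihood ratio of \citet{FR}. To our knowledge, the least cost of a conditionally valid test has not been determined, nor has it been decided whether either method attains it.

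We answer both questions for i.i.d.\ sizes, as $\alpha,\beta\to0$ with $\log\alpha\asymp\log\beta$. By the \emph{excess} of a test we mean its average cost minus the minimum in the problem of \citet{NP}. Assume that the sizes are bounded and that the log-likelihood ratio has a bounded density and an exponential moment. Under the alternative, the results are as follows.
\begin{enumerate}
\item One explicit conditionally valid test has excess $(\Pi_1+o(1))|\log\alpha|^{-1/2}$ for every such distribution of the sizes. The constant $\Pi_1$ is given by \eqref{Pi}.
\item No conditionally valid test has a smaller constant, even if it is designed for the true distribution.
\item Under a non-degeneracy condition, $\Pi_1>0$, and the excess of error-spending tests is bounded away from zero uniformly over all spending functions. The same is true of all tests that stay valid when the sizes may depend on past data.
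\end{enumerate}
The symmetric statements hold under the null hypothesis, and the test in the first statement is the same. The first two statements are thus an asymptotic Wald--Wolfowitz theorem for conditionally valid tests. With only finite variances and a non-arithmetic log-likelihood ratio, we show that the limiting excess can be made arbitrarily small.

The use of overshoot constants to reach optimality within $o(1)$ is due to \citet{Lorden}. Our test repeatedly resets its threshold according to the error still unspent, an idea familiar from self-adjusting controls in revenue management \citep{Jasin}. The lower bound uses a Lagrange multiplier which is a martingale in the group sizes.

Section \ref{s2} fixes the model and the conditions.

Section \ref{s3} passes to a one-sided stopping problem.

Section \ref{s4} presents the test and its optimality.

Section \ref{s5} treats error spending and data-dependent sizes.

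The longer proofs form Appendix \ref{app}.

\section{Notation and Assumptions}\label{s2}

Under $H_i$, $i=0,1$, the observations $X_1,X_2,\dots$ are i.i.d.\ with density $f_i$. The two distributions are distinct and mutually absolutely continuous. The group sizes $\omega=(\nu_1,\nu_2,\dots)$ are positive integers. Put
\[
Y_j=\log\frac{f_1(X_j)}{f_0(X_j)},\qquad T_k=\nu_1+\dots+\nu_k,\qquad S_k=Y_1+\dots+Y_{T_k}.
\]
At \emph{look} $k$ the statistician knows $\nu_1,\dots,\nu_k$, the first $T_k$ observations, and an independent randomizing variable. These generate the $\sigma$-field $\mathcal F_k$. A test $(\tau,d)$ consists of a stopping time $\tau\ge1$ and an $\mathcal F_\tau$-measurable decision $d$, defined on $\{\tau<\infty\}$. The value $d=i$ means that $H_i$ is accepted.

We write $P_i^\omega$ for the probability under $H_i$ with $\omega$ fixed. We write $P_i$ when the sizes are independent of the data and i.i.d.\ with distribution $p$, support $\G$ and mean $m=m(p)$. A group of size $n$ costs $c(n)>0$, and $\bar c=\sum_np(n)c(n)<\infty$. The average cost is
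\[
K_i(\tau)=E_i\sum_{k\le\tau}c(\nu_k)=\bar c\,E_i\tau .
\]
Let $\mathscr S$ be the class of tests with $P_0(d=1)\le\alpha$ and $P_1(d=0)\le\beta$, and let $K_i^*=\inf_{\mathscr S}K_i$. If an RSPRT has error probabilities exactly $\alpha$ and $\beta$, it attains both infima \citep{NP}.

A test is \emph{conditionally valid} if
\begin{equation}\label{cv}
P_0^\omega(d=1)\le\alpha\quad\text{and}\quad P_1^\omega(d=0)\le\beta
\end{equation}
for every $\omega$. It is \emph{conditionally valid on $\G$} if \eqref{cv} holds whenever all $\nu_k\in\G$.

Put $a_1=\log(1/\alpha)$ and $a_0=\log(1/\beta)$. We assume $a_0,a_1>1$. All limits are taken as $\alpha,\beta\to0$, with $a_1/a_0$ bounded away from $0$ and $\infty$, and with $f_0,f_1,p,c$ fixed. The letter $C$ denotes varying constants which depend only on these fixed objects and bounds. We write $\tO(u)$ for a quantity bounded in absolute value by $Cu\log^Ca_1$.

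Let $I_1=E_1Y_1$, $I_0=-E_0Y_1$, $\sigma_i^2=\mathrm{Var}_iY_1$ and $\rho=\int\sqrt{f_0f_1}<1$. The numbers
\[
e_n=P_0(Y_1+\dots+Y_n>0)+P_1(Y_1+\dots+Y_n\le0)
\]
satisfy $e_n\le\rho^n$. Define
\begin{equation}\label{zeta}
\zeta_i(p)=\frac1{I_i\,m(p)}\exp\Big\{-\sum_{j\ge1}\frac1j\sum_np^{*j}(n)e_n\Big\}.
\end{equation}
We write $\zeta_i[n]$ when $p$ is concentrated at $n$. The exponent in \eqref{zeta} is bounded, and is Lipschitz in $p$ for the $\ell^1$-distance, because $\|p^{*j}-p'^{*j}\|_1\le j\|p-p'\|_1$.

We use three conditions.

\smallskip\noindent\textbf{Condition A.} Under each hypothesis $Y_1$ is non-arithmetic and has finite variance. The distribution $p$ has finite variance.

\smallskip\noindent\textbf{Condition B.} Under each hypothesis $Y_1$ has a bounded density, and $E_ie^{u|Y_1|}<\infty$ for some $u>0$. The set $\G$ is finite.

\smallskip\noindent\textbf{Condition N.} The numbers $\zeta_1[n]$, $n\in\G$, are not all equal.

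\smallskip
Condition B implies Condition A. Condition N is symmetric in the hypotheses, since $I_0\zeta_0=I_1\zeta_1$.

\begin{remark}\label{normal}
For normal data with a common variance, Condition N holds whenever $|\G|\ge2$. Indeed, let $\vartheta>0$ be the standardized distance between the means, and let $z(u)=\exp\{-\vartheta^2/(8\sin^2u)\}$. The polar form of the normal tail gives
\[
e_n=2\Phi(-\vartheta\sqrt n/2)=\frac2\pi\int_0^{\pi/2}z(u)^n\,du .
\]
Hence $\log(I_1\zeta_1[n])=\frac2\pi\int_0^{\pi/2}\log\{(1-z(u)^n)/n\}\,du$, which strictly decreases in $n$.

For general data, $1-\rho^n\le nI_1\zeta_1[n]\le1$. So Condition N holds if $n<(1-\rho^n)n'$ for some $n,n'\in\G$.
\end{remark}

\section{Reduction to a one-sided stopping problem}\label{s3}

By symmetry it is enough to study the cost under $H_1$. We drop the index $1$ from $P,E,a,I,\sigma$ and $\zeta$, and assume Condition A. Put
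\[
\mu=mI,\qquad \zeta=\zeta(p),\qquad b=a+\log\zeta,\qquad U_k=S_k-b .
\]
Let $t(y)=\min\{k\ge0:S_k\ge y\}$ and $t=t(b)$. Let $0=L_0<L_1<\dots$ be the successive strict maxima of $(S_k)$, and let $\chi=EL_1$.

We use the following facts of renewal theory \citep[Chs.~2--3]{Wood}; see also \citet[Ch.~VIII]{Sieg}. As $y\to\infty$,
\begin{equation}\label{ren}
Ee^{-(S_{t(y)}-y)}\to\zeta=\frac{1-Ee^{-L_1}}\chi\le1,\qquad E(S_{t(y)}-y)\to\kappa<\infty .
\end{equation}
Moreover,
\begin{equation}\label{dual}
P\big(\inf_{k\ge1}S_k>y\big)=\frac\mu\chi\,P(L_1>y),\qquad y\ge0 .
\end{equation}
Under Condition B, $L_1$ has a density and, by \eqref{dual}, an exponential moment. The convergence in \eqref{ren} is then exponentially fast \citep{Stone}.

For a stopping time $\tau$ with $E\tau<\infty$, define a function of $\omega$ by
\[
M(\tau)=P_0^\omega(\tau<\infty)/\alpha=E^\omega e^{-U_\tau}/\zeta .
\]
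This is the fraction of $\alpha$ used by rejecting $H_0$ at time $\tau$.

\begin{lemma}\label{red}
Let $(\tau,d)\in\mathscr S$ and $E\tau<\infty$. Put $\tau'=\tau$ if $d=1$. Otherwise let $\tau'$ be the first $k>\tau$ with $S_k-S_\tau\ge a+\log a$. Then
\[
E\tau'\le E\tau+O(\beta a),\qquad EM(\tau')\le1+1/a .
\]
If the test is conditionally valid on $\G$, then $M(\tau')\le1+1/a$ almost surely.
\end{lemma}

This is immediate from $Et(y)=O(y)$ and Wald's bound
\begin{equation}\label{wald}
P_0^\omega(t(y)<\infty)\le e^{-y}.
\end{equation}

Next, let $g(x)=x+e^{-x}/\zeta$ and
\[
h(x)=\zeta^{-1}Ee^{-x-S_{t(-x)}},\qquad V(x)=Eg(x+S_{t(-x)}).
\]
By \eqref{ren}, $h(-\infty)=1$ and $V(-\infty)=\kappa+1$. A bar denotes averaging over one group, as in $\bar V(x)=EV(x+S_1)$. Thus $\bar h=h$ and $\bar V=V$ on $(-\infty,0)$. Put $\Gamma=\bar V-g$. For a stopping time $\tau$ define
\[
\iota_k=\one\{\tau=k,\,U_k<0\}-\one\{\tau>k,\,U_k\ge0\},\qquad \R(\tau)=E\sum_{k\ge1}|\Gamma(U_k)\iota_k| .
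\]

\begin{lemma}\label{ident}
The function $\Gamma$ is concave and non-decreasing, $\Gamma(0)=0$, $\Gamma\le\mu$, and
\begin{equation}\label{Gb}
\chi(e^{-x}-1)\le-\Gamma(x)\le e^{-x}/\zeta,\qquad x<0 .
\end{equation}
For every stopping time $\tau\ge1$ with $E\tau<\infty$, and $b>0$,
\begin{equation}\label{main}
\mu E\tau=b+V(-b)-EM(\tau)+\R(\tau).
\end{equation}
Under Condition B, $\Gamma'(x)=e^{-x}/\zeta-\bar h(x)$ is locally Lipschitz and $\Gamma'(0)=\chi$.
\end{lemma}

The proof is in the Appendix.

\begin{corollary}\label{oracle}
Under Condition A, $K_1^*=\bar c\,(b+\kappa)/\mu+o(1)$. Under Condition B the remainder is $O(1/a)$.
\end{corollary}

The lower bound follows from the two lemmas. For the upper bound, note that $EM(t(b+\eta))=e^{-\eta}h(-b-\eta)\le1$ for a suitable $\eta\to0$. Under Condition B one may take $\eta=1/a$. The RSPRT with thresholds $b+\eta$ and $\log\beta$ therefore belongs to $\mathscr S$, and it stops no later than $t(b+\eta)$.

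\section{Optimal conditionally valid tests}\label{s4}

Each test in this section is made of two one-sided rules. We describe a stopping time $\tau_1$ with $P_0^\omega(\tau_1<\infty)\le\alpha$ for all $\omega$. Interchanging the hypotheses, and $\alpha$ with $\beta$, gives $\tau_0$. The test stops at $\min(\tau_0,\tau_1)$ and rejects $H_0$ if $\tau_1\le\tau_0$. It is conditionally valid, and $K_i\le\bar c\,E_i\tau_i$.

Let $\hat\zeta_k$ be the value of \eqref{zeta}, for $i=1$, at the empirical distribution of $\nu_1,\dots,\nu_k$.

\subsection{Near-optimality under moment conditions}

\begin{theorem}\label{soft}
For each $\varepsilon\in(0,1)$ there is a conditionally valid test, not depending on $p$ or $c$, such that whenever Condition A holds,
\[
\limsup\,(K_i-K_i^*)\le\frac{3\varepsilon\bar c}{mI_i},\qquad i=0,1 .
\]
\end{theorem}

This theorem allows unbounded sizes, and binary data with non-arithmetic $Y_1$. Its test keeps a fixed safety margin. To find the exact excess, we replace the margin by feedback.

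\subsection{The feedback test and the exact excess}

Start from $Q_0=1$ and $A_0=\alpha$. At look $k$ compute
\begin{equation}\label{fb}
\begin{gathered}
b_k=\log\frac{\hat\zeta_k\,Q_{k-1}}{A_{k-1}},\qquad
Q_k=P_1^\omega(S_j<b_j\text{ for all }j\le k),\\
A_k=\alpha-P_0^\omega(S_j\ge b_j\text{ for some }j\le k).
\end{gathered}
\end{equation}
These numbers depend only on $\nu_1,\dots,\nu_k$. Let $k^\circ$ be the first $k$ with $A_k<\alpha/a$. The rule $\tau_1$ stops at the first look at which
\[
S_k\ge b_k\quad(k<k^\circ),\qquad\text{or}\qquad S_k\ge a+\log a\quad(k\ge k^\circ).
\]
The looks before $k^\circ$ use at most $\alpha-\alpha/a$ of the error. By \eqref{wald}, the later ones use at most $\alpha/a$. So the resulting \emph{feedback test} is conditionally valid, with no asymptotic approximation.

The reason for \eqref{fb} is as follows. Paths of total $P_1^\omega$-probability $Q_{k-1}$ have not yet stopped. Stopping them all at a threshold $y$ would use an error of about $\zeta e^{-y}Q_{k-1}$. The choice $y=b_k$ equates the estimate of this amount with the error $A_{k-1}$ still available.

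To state the result, extend the sizes and the observations to two-sided i.i.d.\ sequences, so that $S_k$ is defined for all integers $k$. Put
\begin{equation}\label{Z}
W_k=\inf_{j\ge1}(S_k-S_{k-j}),\qquad \ell_k=E^\omega(1-e^{-W_k^+}),\qquad Z_k=\frac{\ell_k}\zeta-E^\omega W_k^+ .
\end{equation}
Let $v_1=\lim_nn^{-1}\mathrm{Var}(Z_1+\dots+Z_n)$. Under Condition B the limit exists, by Lemma \ref{avg}. Define $v_0$ by interchanging the hypotheses. With $\varphi$ and $\bar\Phi=1-\Phi$ the standard normal density and tail, put
\begin{equation}\label{Pi}
\Pi_i=\frac{\bar c\,v_i\,J}{2m^2\sigma_iI_i^{3/2}},\qquad J=\int_{-\infty}^\infty\frac{\varphi(x)^2}{\bar\Phi(x)}\,dx\approx0.903 .
\end{equation}

\begin{theorem}\label{sharp}
Let Condition B hold, and let $i\in\{0,1\}$.
\begin{enumerate}
\item[(a)] The feedback test, which does not depend on $p$ or $c$, satisfies
\[
K_i=K_i^*+\Pi_i\,a_i^{-1/2}+\tO(a_i^{-3/4}).
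\]
\item[(b)] Uniformly over all tests that are conditionally valid on $\G$, including those that depend on $p$,
\[
K_i\ge K_i^*+\Pi_i\,a_i^{-1/2}-\tO(a_i^{-3/4}).
\]
\item[(c)] If Condition N also holds, then $\Pi_i>0$.
\end{enumerate}
\end{theorem}

Theorems \ref{soft} and \ref{sharp} are proved in the Appendix.

\begin{corollary}
Under Condition B, the feedback test minimizes both $K_0$ and $K_1$ among conditionally valid tests, to within $\tO(a^{-3/4})$.
\end{corollary}

\section{Non-optimality of error-spending and martingale tests}\label{s5}

We call $(\tau,d)$ an \emph{$\alpha$-spending test} if there are a function $F:\{0,1,\dots\}\to[0,\alpha]$ with $F(0)=0$, and a stopping time $\tau^+\le\infty$ equal to $\tau$ on $\{d=1\}$, such that
\begin{equation}\label{LD}
P_0^\omega(\tau^+\le k)=F(T_k)
\end{equation}
for all $\omega$ with entries in $\G$ and all $k$ with $P_1^\omega(\tau>k)>0$.

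If the acceptance boundary is binding, $\tau^+$ is the time of rejection. If it is non-binding, $\tau^+$ is the crossing time of the rejection boundary alone. Nothing is required at a look where the test is certain to have stopped. The function $F$ may depend on $\alpha$, $\beta$ and $p$.

\begin{theorem}\label{spend}
Under Conditions B and N there is $\eta>0$ such that, for all sufficiently small $\alpha$ and $\beta$, every $\alpha$-spending test in $\mathscr S$ has $K_1\ge K_1^*+\eta$.
\end{theorem}

By a \emph{policy} we mean a rule that selects the distribution of $\nu_{k+1}$ on $\G$ from the sizes and observations of the first $k$ groups.

\begin{theorem}\label{policy}
Under Conditions B and N there is $\eta>0$ such that, for all sufficiently small $\alpha$ and $\beta$, every test in $\mathscr S$ whose type I error probability is at most $\alpha$ under all policies has $K_1\ge K_1^*+\eta$.
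\end{theorem}

Both proofs are in the Appendix. The same conclusions hold for $K_0$ when the assumptions are placed on the type II error.

\begin{remark}
Theorem \ref{policy} covers a test that rejects only when a non-negative process, started at $1$, reaches $1/\alpha$, provided the process is a $P_0$-supermartingale under every policy. Examples are the likelihood ratio itself, and its boosted version \citep{FR} with factors computed from the realized sizes.
\end{remark}

\begin{remark}
Take normal data and any bounded, non-constant i.i.d.\ sizes. By Remark \ref{normal}, for small $\alpha$ and $\beta$ the feedback test is strictly cheaper under $H_1$ than every test in either class. The difference proved here is additive, while $K_1^*\to\infty$. It is therefore consistent with the high relative efficiency of spending tests found numerically. We do not evaluate $\eta$.
\end{remark}

\appendix
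\section{Appendix}\label{app}

\subsection{Proof of Lemma \ref{ident}}

The point $x+S_{t(-x)}$ is the first non-negative term of the sequence $x+L_j$. By \eqref{ren}, $e^{-x}/\zeta-Ee^{-x-L_1}/\zeta=\chi e^{-x}$. Summing along the sequence gives
\begin{align*}
g(x)-V(x)&=\chi\sum_{j\ge0}E(e^{-x-L_j}-1)^+,\\
e^{-x}/\zeta-h(x)&=\chi\sum_{j\ge0}E[e^{-x-L_j};\,x+L_j<0].
\end{align*}
Thus $g-V$ is convex and non-increasing, it lies between $0$ and $e^{-x}/\zeta$, and its right derivative is $h(x)-e^{-x}/\zeta$.

Since $Ee^{-S_1}=1$, we have $\bar g=g+\mu$. Hence $\Gamma(x)=\mu-E(g-V)(x+S_1)$ is finite, concave, non-decreasing and at most $\mu$. For $x<0$ it equals $V(x)-g(x)$. This gives \eqref{Gb} and, by continuity, $\Gamma(0)=0$.

We now know that $\bar V-V=|\Gamma|\one_{[0,\infty)}$ and $g-V=|\Gamma|\one_{(-\infty,0)}$. The function $V(x)-x^+$ is bounded and $E\tau<\infty$, so optional stopping applies to $V(U_k)-\sum_{j<k}(\bar V-V)(U_j)$. It yields $Eg(U_\tau)=V(-b)+\R(\tau)$. By Wald's identity, this is \eqref{main}.

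Finally, a change of measure shows that the right derivative of $\Gamma$ is
\[
e^{-x}/\zeta-\bar h(x)=\zeta^{-1}e^{-x}P_0\big(\sup_{k\ge1}S_k<-x\big).
\]
The supremum is $S_1$ plus an independent variable, so under Condition B it has a bounded density. Hence $\Gamma'$ is locally Lipschitz. The second series above gives $\Gamma'(0-)=\chi$. \qed

\subsection{Proof of Theorem \ref{soft}}

We first show that
\begin{equation}\label{lln}
E^\omega e^{-(S_{t(y)}-y)}/\zeta\to1\quad\text{in }L^2(P),\text{ as }y\to\infty .
\end{equation}
Take a second walk $S'$ with the same sizes and independent observations. Let $j$ and $j'$ be the passage times of $S$ and $S'$ over $y$. The mean square error in \eqref{lln} equals
\begin{equation}\label{rep}
E\big[(h(S_j-y)-1)(h(S'_{j'}-y)-1)\big].
\end{equation}
Since $T_j/y\to1/I$, Anscombe's theorem shows that $(S'_j-S_j)/\sqrt y$ has a non-degenerate normal limit. The overshoots are tight. Therefore $|S'_j-y|\to\infty$ in probability, and $P(j=j')\to0$. By symmetry and the strong Markov property at $j$, \eqref{rep} equals
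\[
2E\big[(h(S_j-y)-1)(h(S'_j-y)-1);\,j<j'\big]+o(1).
\]
This tends to $0$, because $S'_j<y$ on $\{j<j'\}$, $h$ is bounded, and $h(-\infty)=1$.

Now let $k_0=\lfloor\sqrt a\rfloor$. Define $\tau_1$ by the threshold $a+2\varepsilon$ at looks $k\le k_0$, and $a+\log\hat\zeta_{k_0}+2\varepsilon$ afterwards. Use these thresholds as long as they keep $P_0^\omega(\tau_1\le k)\le e^{-\varepsilon/2}\alpha$. From the first look at which they would not, use $a'=a-\log(1-e^{-\varepsilon/2})$ instead. By \eqref{wald}, $P_0^\omega(\tau_1<\infty)\le\alpha$ for all $\omega$.

By the law of large numbers and \eqref{lln}, with probability tending to one,
\[
|\log(\hat\zeta_{k_0}/\zeta)|\le\varepsilon,\qquad P_0^\omega(t(b+\varepsilon)<\infty)\le e^{-\varepsilon/2}\alpha,\qquad t(b+3\varepsilon)>k_0 .
\]
On this event $a'$ is never used, and $\tau_1\le t(b+3\varepsilon)$. In all cases $\tau_1\le t(a'+3)$. The difference $t(a'+3)-t(b+3\varepsilon)$ is stochastically bounded by the passage time over a fixed level, so it is uniformly integrable. Thus $\mu E\tau_1\le b+\kappa+3\varepsilon+o(1)$, and Corollary \ref{oracle} completes the proof. \qed

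\subsection{Auxiliary results}

From here on Condition B holds, $b$ is large, and $\omega\in\G^{\mathbb Z}$. We include the sizes $\nu_j$, $j\le0$, in $\mathcal F_0$. A quantity is \emph{negligible} if it is $O(b^{-N})$ for every $N$. Put
\begin{gather*}
\delta=b^{-1/2},\qquad r=\lceil\log^2b\rceil,\qquad s=\sigma\sqrt{b/I},\\
x_k=\frac{IT_{k-1}-b}s,\qquad\pi_k=\frac{\varphi(x_k)}s,\qquad\gamma_k=\frac{\pi_k}{\bar\Phi(x_k)},\\
\W=\{k\ge1:|x_k|\le2\sqrt{\log b}\}=\{k_1,\dots,k_2\}.
\end{gather*}
The sequence $x_k$ is predictable, and $x_{k+1}-x_k=I\nu_k/s$. Hence $k_1$ and $k_2$ are of order $b$, $|\W|=\tO(1/\delta)$, $\sum_\W\pi_k=O(1)$, and $\gamma_k=\tO(\delta)$ on $\W$. Unless stated otherwise, estimates under $P^\omega$ are uniform in $\omega$.

Since $Ee^{-Y_1}=1$ and $Ee^{-Y_1/2}=\rho$, for any finite stopping time $j$ and $y\ge0$,
\begin{equation}\label{drift}
\begin{gathered}
P^\omega\big(\inf_{i\ge0}S_{j+i}-S_j\le-y\mid\mathcal F_j\big)\le e^{-y},\\
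P^\omega(S_{j+i}-S_j\le y\mid\mathcal F_j)\le e^{y/2}\rho^i .
\end{gathered}
\end{equation}
In particular, the expected number of $i\ge0$ with $S_{j+i}-S_j\le y$ is at most $C(1+y)$.

We use the Edgeworth expansions \citep[XVI.2, XVI.4]{Feller}. The density and the distribution function of a standardized sum of $n$ copies of $Y_1$ differ from $\varphi$ and $\Phi$ by expressions of the form $\varphi(x)\sum_{j=1}^6n^{-j/2}R_j(x)+o(n^{-3})$, uniformly in $x$, where the $R_j$ are polynomials. Let $k\in\W$, $k-r\le j\le k$ and $|z|\le r^3$. The standardized value corresponding to $U_j=z$ is $-x_k+\tO(\delta)$, and $\varphi(x_k)\ge b^{-2}/C$. Consequently
\begin{equation}\label{edge}
\frac{P^\omega(U_j\in dz)}{\pi_k\,dz},\quad\frac{P^\omega(U_j<z)}{\bar\Phi(x_k)},\quad\frac{P^\omega(U_j\ge z)}{\Phi(x_k)}\quad\text{are all }1+\tO(\delta).
\end{equation}
Apply this at $j=k_1-1$ and $j=k_2$, and use \eqref{drift}. We obtain
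\begin{equation}\label{out}
\begin{gathered}
P^\omega\big(\max_{0\le k<k_1}U_k\ge-r\ \text{ or }\ \inf_{k\ge k_2}U_k\le r\big)=O(b^{-2}),\\
\sum_{k\ge1,\,k\notin\W}P^\omega(|U_k|\le r)=\tO(b^{-2}).
\end{gathered}
\end{equation}

\begin{lemma}\label{local}
Fix $\omega$ and $k\in\W$. Let $\theta_1,\dots,\theta_k\in[-C,C]$ satisfy $|\theta_j-\theta_k|\le\eta$ for $k-r\le j\le k$. Put $\mathcal C_k=\{U_j<\theta_j,\ 1\le j<k\}$. Then
\begin{align*}
P^\omega(\mathcal C_k)&=\bar\Phi(x_k)(1+\tO(\delta)),\\
P^\omega(\mathcal C_k,\,U_k-\theta_k\in dy)&=\pi_k\big[P^\omega(W_k>y)+\tO(\delta+\eta)\big]\,dy,\qquad|y|\le r .
\end{align*}
Also, $P^\omega(\mathcal C_k,\,U_k-\theta_k>r)$ is negligible, and $W_k$ has a bounded density.
\end{lemma}

\begin{proof}
We have $\mathcal C_k\subset\{U_{k-1}<C\}$, and $\{U_{k-1}<-r\}\setminus\mathcal C_k$ has negligible probability by \eqref{drift}. So the first formula follows from \eqref{edge}. The claim about $U_k-\theta_k>r$ follows from the exponential tail of $S_k-S_{k-1}$.

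For the second formula, drop the constraints with $j<k-r$. On the event thereby added, $S_{k-1}-S_j\le2C$ for some $j<k-r$. This has negligible probability and is independent of $S_k-S_{k-1}$, which has a bounded density. So the density in question changes negligibly. It becomes
\[
E^\omega\big[f_*(\theta_k+y-S_k+S_{k-r});\ S_k-S_j>y+\theta_k-\theta_j\text{ for }k-r\le j<k\big],
\]
where $f_*$ is the (bounded) density of $U_{k-r}$. Outside an event of negligible probability, $|S_k-S_{k-r}|\le r^2$, and then the factor $f_*$ equals $\pi_k(1+\tO(\delta))$.

Let $W_k^{(j)}=\min_{1\le i\le j}(S_k-S_{k-i})$. The event in the last display lies between $\{W_k^{(r)}>y+\eta\}$ and $\{W_k^{(r)}>y-\eta\}$. Both $W_k^{(r)}$ and $W_k$ are $S_k-S_{k-1}$ plus an independent variable, so they have bounded densities. Finally,
\begin{equation}\label{memory}
\{W_k\ne W_k^{(j)}\}\subset\{S_{k-1}<S_{k-i}\text{ for some }i>j\},
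\end{equation}
and the event on the right has probability at most $C\rho^j$. This is negligible for $j=r$.
\end{proof}

Call a sequence $u_k=u(\nu_k,\nu_{k-1},\dots)$ \emph{regular} if $u$ is bounded and varies by at most $C\rho^j$ when its first $j$ arguments are fixed. The event on the right of \eqref{memory} is independent of $S_k-S_{k-1}\ge W_k^{(j)}\ge W_k$. Hence the sequences
\[
w_k=P^\omega(W_k>0),\qquad E^\omega W_k^+,\qquad\ell_k
\]
are regular. By \eqref{dual}, their means are $\mu/\chi$, $\mu$ and $\mu\zeta$. In particular $EZ_k=0$. Applying the same identities to a constant size $n$ gives
\begin{equation}\label{const}
E^\omega W_k^+=nI,\qquad\ell_k=nI\zeta[n]\qquad\text{when all }\nu_j=n .
\end{equation}

The next lemma rests on the martingale decomposition of \citet{Gordin}.

\begin{lemma}\label{avg}
For a regular sequence $u_k$ there are regular sequences $D_k^u$ and $\tilde u_k$ with
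\begin{equation}\label{gordin}
u_k-Eu_k=D_k^u+\tilde u_{k-1}-\tilde u_k,\qquad E(D_k^u\mid\mathcal F_{k-1})=0 .
\end{equation}
For any weights $y_j$ and any $k\in\W$,
\begin{equation}\label{abel}
\Big|\sum_{j=k_1}^ky_j(u_j-Eu_j-D_j^u)\Big|\le C\Big(\max_{j\in\W}|y_j|+\sum_{j=k_1}^{k_2-1}|y_{j+1}-y_j|\Big).
\end{equation}
Suppose $\psi$ and $\psi'$ are $\tO(1)$ on $\{|x|\le2\sqrt{\log b}\}$. Then the bound \eqref{abel} is $\tO(\delta)$ for $y_j=\psi(x_j)/s$, and
\begin{equation}\label{riem}
E\sum_{k\in\W}\frac{\psi(x_k)}s\,u_k=\frac{Eu_1}\mu\int_{|x|\le2\sqrt{\log b}}\psi(x)\,dx+\tO(\delta).
\end{equation}
\end{lemma}

\begin{proof}
The series $\tilde u_k=\sum_{j\ge1}E(u_{k+j}-Eu_k\mid\nu_k,\nu_{k-1},\dots)$ converges geometrically and is regular. It gives \eqref{gordin}. Summation by parts gives \eqref{abel}.

The weights in \eqref{riem} are predictable, so its left side is $Eu_1\cdot E\sum_\W\psi(x_k)/s+\tO(\delta)$. For $u_k=I\nu_k$, whose mean is $\mu$, the sum on the left is a Riemann sum for the integral, with error $\tO(\delta)$. Comparing the two cases proves \eqref{riem}.
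\end{proof}

Write $D_k=D_k^Z$. By \eqref{gordin}, $v_1=ED_1^2$. Define
\[
\Lambda_k=\sum_{j\in\W,\ j\le k}\gamma_jD_j,\qquad\Delta=\frac{v_1J}{\mu s}.
\]
Then $\Lambda_k$ is a martingale that depends only on $\omega$, and $\Lambda_k=\tO(1)$ always. Also
\begin{equation}\label{conv}
\frac{\bar c}{\mu}\cdot\frac\Delta2=\Pi_1a^{-1/2}+O(\delta^3).
\end{equation}
Call $\omega$ \emph{typical} if
\[
\sup_k|\Lambda_k|\le r\delta^{1/2}\qquad\text{and}\qquad|\hat\zeta_k-\zeta|\le r\delta\quad\text{for }k_1-r\le k\le k_2 .
\]
We have $\sum_\W\gamma_k^2\le C\delta\log^{3/2}b$. The function $\zeta(\cdot)$ is Lipschitz and bounded away from zero on the distributions over $\G$. By the Azuma--Hoeffding inequality, the atypical $\omega$ therefore have negligible probability.

\begin{lemma}\label{two}
Both $\chi E\sum_{k\in\W}\pi_kw_k\Lambda_k^2$ and $E[\Lambda_\infty M(t)]$ equal $\Delta+\tO(\delta^{3/2})$.
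\end{lemma}

\begin{proof}
By \eqref{riem} with $\psi=\varphi^2/\bar\Phi$ and $u_k=D_k^2$,
\begin{equation}\label{qv}
E\sum_\W\pi_k\gamma_kD_k^2=\Delta+\tO(\delta^2).
\end{equation}

In the first expression, exchanging $\Lambda_k^2$ and $\Lambda_{k-1}^2$ costs $\tO(\delta^{3/2})$. The weights $\pi_k\Lambda_{k-1}^2$ are predictable. For typical $\omega$ their maximum and total variation are $\tO(\delta^{3/2})$. Applying \eqref{abel} to the centred sequence $\chi w_k-I\nu_k$, we may thus replace $\chi w_k$ by $I\nu_k$. Next,
\[
I\nu_k\pi_k=\bar\Phi(x_k)-\bar\Phi(x_{k+1})+O(\delta^2).
\]
Summation by parts shows that the first expression equals, up to $\tO(\delta^{3/2})$,
\[
E\sum_\W\bar\Phi(x_k)(\Lambda_k^2-\Lambda_{k-1}^2)=E\sum_\W\bar\Phi(x_k)\gamma_k^2D_k^2 .
\]
This is the left side of \eqref{qv}.

For the second expression, use \eqref{out}, Lemma \ref{local} with all $\theta_j=0$, and \eqref{abel}:
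\[
M(t)-1=E^\omega(e^{-U_t}/\zeta-1)=\sum_\W\pi_kZ_k+\tO(\delta)=\sum_\W\pi_kD_k+\tO(\delta).
\]
Multiply by $\Lambda_\infty$, which has mean zero, and apply \eqref{qv}.
\end{proof}

\begin{lemma}\label{stab}
Every stopping time $\tau\ge1$ satisfies $P(\tau\ne t)\le C\sqrt{\R(\tau)}+O(b^{-2})$.
\end{lemma}

\begin{proof}
Lemma \ref{ident} gives
\begin{equation}\label{Gc}
|\Gamma(x)|\ge C^{-1}\min(|x|,1),\qquad0\le\Gamma'(x)\le e^{-x}/\zeta\le C(1+|\Gamma(x)|).
\end{equation}
On $\{\tau\ne t\}$ we have $|\iota_k|=1$ at $k=\min(\tau,t)$. For $0<\eta\le1$, \eqref{edge} and \eqref{out} give $P(|U_k|\le\eta\text{ for some }k\ge1)\le C\eta+O(b^{-2})$. Hence
\[
P(\tau\ne t)\le C\R(\tau)/\eta+C\eta+O(b^{-2}).
\]
Optimize over $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\textbf{The upper bound.} We show that the feedback rule satisfies
\begin{equation}\label{up}
\mu E\tau_1\le b+\kappa+\Delta/2+\tO(\delta^{3/2}).
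\end{equation}

\emph{Step 1: the thresholds follow $\Lambda_k$.} Fix a typical $\omega$. Continue the recursion \eqref{fb} as long as $A_k>0$, ignoring $k^\circ$. Put
\[
y_k=\log(\alpha Q_k/A_k),\qquad\theta_k=b_k-b=y_{k-1}+\log(\hat\zeta_k/\zeta).
\]
Let $k\le k_2$, and suppose inductively that $A_j>0$ and $|y_j|\le1$ for $j<k$. Then $|\theta_j|\le C$ for $j\le k$.

If $j\le k$ and $j<k_1$, then $1-Q_j=O(b^{-2})$ by \eqref{out}. A change of measure gives $1-A_j/\alpha\le C(1-Q_j)$. So $y_j=O(b^{-2})$.

If $j\le k$ and $j\in\W$, the definition of $b_j$ gives
\begin{align*}
q_j&:=1-\frac{Q_j}{Q_{j-1}}=\frac{P^\omega(\mathcal C_j,\,U_j\ge\theta_j)}{Q_{j-1}},\\
q_j'&:=1-\frac{A_j}{A_{j-1}}=\frac{E^\omega[e^{-(U_j-\theta_j)};\,\mathcal C_j,\,U_j\ge\theta_j]}{\hat\zeta_j\,Q_{j-1}} .
\end{align*}
Lemma \ref{local} with $\eta=2C$ shows that both are $\tO(\delta)$. Hence $A_j>0$ and
\[
y_j-y_{j-1}=q_j'-q_j+\tO(\delta^2)=\tO(\delta).
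\]
It follows that the thresholds vary by $\tO(\delta)$ over the $r$ looks preceding $j$. We may therefore apply Lemma \ref{local} again, now with $\eta=\tO(\delta)$. This gives
\[
q_j=\gamma_j\big(E^\omega W_j^++\tO(\delta)\big),\qquad q_j'=\gamma_j\big(\ell_j/\zeta+\tO(\delta)\big).
\]
Thus $y_j-y_{j-1}=\gamma_jZ_j+\tO(\delta^2)$. Sum over $j$, and use \eqref{abel} with $\psi=\varphi/\bar\Phi$. We get $y_k=\Lambda_k+\tO(\delta)$.

The constants here depend only on the bound $|y_j|\le1$, and not on $k$. Since $\omega$ is typical, $|y_k|\le1$, and the induction closes. In particular,
\begin{equation}\label{track}
\theta_k=\Lambda_k+\tO(\delta),\qquad k\in\W .
\end{equation}

\emph{Step 2: almost all of the error is used.} For typical $\omega$ and $k\in\W$, both $Q_k$ and $A_k/\alpha$ equal $\bar\Phi(x_k)(1+o(1))$. This is $O(b^{-2})$ at $k_2$, so $k^\circ\in\W$. Since $q'_{k^\circ}=o(1)$,
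\[
A_{k^\circ-1}\le2\alpha/a,\qquad Q_{k^\circ-1}\le3/a .
\]
Therefore $M(\tau_1)\ge1-2/a$ for typical $\omega$, and $EM(\tau_1)\ge1-O(\delta^2)$.

\emph{Step 3: the term $\R(\tau_1)$.} For every $\omega$, all thresholds used are at most $a+\log a$. So $E^\omega\tau_1=O(b)$ by \eqref{drift}. By Lemma \ref{ident},
\[
E^\omega\sum_k|\Gamma(U_k)\iota_k|\le M(\tau_1)+\mu E^\omega\tau_1=O(b).
\]
Thus the atypical $\omega$ contribute negligibly.

Let $\omega$ be typical. For $k<k^\circ$, we have $\iota_k\ne0$ only if $\mathcal C_k$ occurs and $U_k$ lies between $0$ and $\theta_k$. By \eqref{out}, the looks $k<k_1$ contribute $\tO(b^{-2})$. By Lemma \ref{local}, \eqref{track} and $\Gamma(x)=\chi x+O(x^2)$, a look $k_1\le k<k^\circ$ contributes
\[
\pi_k\big(w_k+\tO(\delta^{1/2})\big)\big(\chi\theta_k^2/2+O(|\theta_k|^3)\big)=\pi_k\big(\chi w_k\Lambda_k^2/2+\tO(\delta^{3/2})\big).
\]
For $k\ge k^\circ$, we have $\iota_k\ne0$ only if $\tau_1\ge k^\circ$ and $0\le U_k<\log(a/\zeta)$. By \eqref{drift} and $\Gamma\le\mu$, these looks contribute at most $CQ_{k^\circ-1}\log a=\tO(\delta^2)$.

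Lemma \ref{two} now gives $\R(\tau_1)\le\Delta/2+\tO(\delta^{3/2})$. With Step 2 and \eqref{main}, this proves \eqref{up}.

\medskip\noindent\textbf{The lower bound.} By Lemma \ref{red}, it is enough to take a stopping time with $E\tau<\infty$ and $M=M(\tau)\le1+1/a$ almost surely. We prove that
\begin{equation}\label{low}
\R(\tau)+1-EM\ge\Delta/2-\tO(\delta^{3/2}).
\end{equation}
We may assume $\R(\tau)\le\Delta$, since otherwise \eqref{low} is clear. Lemma \ref{stab} then gives
\begin{equation}\label{close}
P(\tau\ne t)=O(\delta^{1/2}).
\end{equation}

\emph{Step 1: a random multiplier.} For typical $\omega$ we have $(1+\Lambda_\infty)(1+1/a-M)\ge0$. Since $\Lambda$ is a bounded martingale with mean zero,
\[
1-EM\ge E[\Lambda_\infty M]-O(\delta^2),\qquad E[\Lambda_\infty M]=E[\Lambda_\tau e^{-U_\tau}/\zeta].
\]
By Lemma \ref{ident},
\[
e^{-x}/\zeta=h(x)+\Gamma'(x)\one\{x<0\},\qquad\bar h(x)-h(x)=-\Gamma'(x)\one\{x\ge0\}.
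\]
Write $\Lambda_\tau h(U_\tau)$ as the sum over $k\le\tau$ of
\[
\Lambda_{k-1}\big(h(U_k)-h(U_{k-1})\big)+(\Lambda_k-\Lambda_{k-1})h(U_k).
\]
Taking expectations, we obtain
\begin{equation}\label{mult}
E[\Lambda_\infty M]=E\sum_k\Lambda_k\Gamma'(U_k)\iota_k+\mathcal B(\tau),
\end{equation}
where
\[
\mathcal B(\tau)=E\sum_{k\in\W,\ k\le\tau}\gamma_kD_k\big(h(U_k)-\one\{U_{k-1}<0\}\big).
\]
The indicator could be inserted because $E(D_k\mid\mathcal F_{k-1})=0$.

\emph{Step 2: the term $\mathcal B(\tau)$.} For $\tau=t$ all $\iota_k$ vanish. So \eqref{mult}, which holds for any integrable stopping time, and Lemma \ref{two} give $\mathcal B(t)=\Delta+\tO(\delta^{3/2})$.

By Condition B and \eqref{drift}, outside an event of negligible probability,
\begin{equation}\label{visits}
\max_{k\in\W}|U_k-U_{k-1}|\le r/2,\qquad\#\{k\ge0:|U_k|\le r\}\le r^2 .
\end{equation}
The difference $h(x)-\one\{x<0\}$ decays exponentially in $|x|$. Hence \eqref{visits} implies $\sum_\W|h(U_k)-\one\{U_{k-1}<0\}|=\tO(1)$. With \eqref{close} and $\gamma_k=\tO(\delta)$, this gives $\mathcal B(\tau)-\mathcal B(t)=\tO(\delta^{3/2})$.

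Note that $\iota_k=-|\iota_k|\sgn U_k$, with $\sgn0=1$. We have shown that
\begin{equation}\label{rest}
\R(\tau)+1-EM\ge\Delta-E\sum_k|\iota_k|\big(\Lambda_k\Gamma'(U_k)\sgn U_k-|\Gamma(U_k)|\big)-\tO(\delta^{3/2}).
\end{equation}

\emph{Step 3: the remaining sum.} For almost every $\omega$, by \eqref{Gc},
\[
E^\omega\sum_k|\iota_k|\Gamma'(U_k)\le M+\zeta^{-1}\sum_k\min(1,e^{b/2}\rho^k)=O(b).
\]
So the atypical $\omega$ add at most a negligible amount to the expectation in \eqref{rest}.

For typical $\omega$, the $k$th term is at most $G(\Lambda_k,U_k)\one\{\tau\ge k\}$, where
\[
G(\lambda,x)=\big(\lambda\Gamma'(x)\sgn x-|\Gamma(x)|\big)^+ .
\]
For small $\lambda$, \eqref{Gc} shows that $G(\lambda,x)=0$ unless $|x|\le C|\lambda|$. In that range $G(\lambda,x)=\chi(\lambda\sgn x-|x|)^++O(\lambda^2)$. Hence
\[
\int G(\lambda,x)\,dx=\chi\lambda^2/2+O(|\lambda|^3).
\]
The looks outside $\W$ contribute $\tO(b^{-2})$, by \eqref{out}. For $k\in\W$ use
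\[
\one\{\tau\ge k\}\le\one\{t\ge k\}+\one\{\tau\ge k>t\}.
\]
By Lemma \ref{local} with all $\theta_j=0$,
\[
E^\omega[G(\Lambda_k,U_k);\,t\ge k]=\pi_k\big(\chi w_k\Lambda_k^2/2+\tO(\delta^{3/2})\big).
\]
By Lemma \ref{two}, these terms contribute $\Delta/2+\tO(\delta^{3/2})$ in total.

The event $\{\tau\ge k>t\}$ belongs to $\mathcal F_{k-1}$, and $U_k-U_{k-1}$ has a bounded density. Therefore, up to a negligible term,
\[
E^\omega[G(\Lambda_k,U_k);\,\tau\ge k>t]\le Cr^2\delta\,P^\omega(\tau\ne t,\ |U_{k-1}|\le r).
\]
By \eqref{close} and \eqref{visits}, these terms contribute $\tO(\delta^{3/2})$. So the expectation in \eqref{rest} is at most $\Delta/2+\tO(\delta^{3/2})$, and \eqref{low} follows.

Combining \eqref{low} with \eqref{main}, \eqref{conv} and Corollary \ref{oracle} proves (b). Together with \eqref{up}, this proves (a).

\medskip\noindent\textbf{Positivity.} If $v_1=0$, then $D_k=0$ almost surely. Since $D_k$ is continuous in $\omega$, it vanishes for all $\omega\in\G^{\mathbb Z}$. For a constant sequence, \eqref{gordin} then gives $Z_k=0$. By \eqref{const}, $\zeta[n]=\zeta$ for all $n\in\G$, contrary to Condition N. This proves (c). \qed

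\subsection{Proof of Theorem \ref{spend}}

Suppose that $K_1-K_1^*\to0$ along a sequence of tests in $\mathscr S$. By Lemma \ref{red}, \eqref{main} and Corollary \ref{oracle}, $\R(\tau')\to0$. Lemma \ref{stab} and $P(d=0)\le\beta$ then give
\begin{equation}\label{agree}
P(\mathcal E)\to1,\qquad\text{where }\mathcal E=\{\tau=t,\ d=1\}.
\end{equation}
We show that this is impossible for $\alpha$-spending tests.

Call look $k$ \emph{terminal} if $P^\omega(\tau>k)=0$. Put $\alpha_k=0$ at terminal looks. At the other looks put
\[
\alpha_k=P_0^\omega(\tau^+=k)/\alpha=\big(F(T_k)-F(T_{k-1})\big)/\alpha .
\]
Let $\alpha_k^*=E^\omega[e^{-U_k}/\zeta;\,t=k]$. On $\W$, Lemma \ref{local} gives $\alpha_k^*=\pi_k(\ell_k/\zeta+\tO(\delta))$.

Since $\tau^+=t$ on $\mathcal E$, a change of measure gives
\[
\alpha_k^*-\alpha_k\le P^\omega(\mathcal E^c,\,t=k)/\zeta
\]
at every look except possibly the first terminal one. At that look $\alpha_k^*=O(\delta)$. So $E\sum_k(\alpha_k^*-\alpha_k)^+\to0$. Moreover $\sum_k\alpha_k\le1$ and $E\sum_k\alpha_k^*=h(-b)\to1$. Hence
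\begin{equation}\label{l1}
E\sum_k|\alpha_k-\alpha_k^*|\to0 .
\end{equation}
If a look with $|x_k|\le2$ is terminal, then $P^\omega(\mathcal E^c)\ge P^\omega(t>k)\ge\bar\Phi(2)/2$. By \eqref{agree}, the probability of such $\omega$ tends to zero.

Choose $n,n'\in\G$ with $\zeta[n]\ne\zeta[n']$. Fix a large multiple $N$ of $nn'$, and put $\tilde F=s\zeta F/\alpha$. Call look $k$ \emph{bad} if $|x_k|\le2$ and
\[
|\tilde F(T_k)-\tilde F(T_{k-1})-\varphi(x_k)\ell_k|>1/N .
\]
By \eqref{l1} and the remark following it, the expected number of bad looks is $o(s)$.

Let $y$ be an integer with $|Iy-b|\le s$. Suppose that some $T_j$ equals $y$, that the next $N/n$ groups have size $n$, and that none of these $N/n$ looks is bad. Sum over these looks, using the regularity of $\ell_k$ and \eqref{const}. For large $b$ we get
\begin{equation}\label{word}
\Big|\tilde F(y+N)-\tilde F(y)-\varphi\Big(\frac{Iy-b}s\Big)NI\zeta[n]\Big|\le C,
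\end{equation}
with $C$ not depending on $N$. The same argument applies to $n'$.

The inequality \eqref{word} does not involve $\omega$, and for large $N$ it cannot hold for both $n$ and $n'$. So for each $y$, one of the two runs of equal sizes contains a bad look whenever it starts at $y$.

If $y$ is a multiple of $\gcd\G$, the discrete renewal theorem shows that this run does start at $y$ with probability bounded away from zero. There are at least $s/C$ such $y$, and each bad look is counted for at most $N$ of them. The expected number of bad looks is thus at least a positive multiple of $s$, a contradiction. \qed

\subsection{Proof of Theorem \ref{policy}}

If the theorem fails, \eqref{agree} holds along a sequence of tests with the stated property. Put $h_n(x)=Eh(x+Y_1+\dots+Y_n)$, so that $\sum_np(n)h_n=h$ on $(-\infty,0)$.

Suppose that $h_n=h$ almost everywhere on $(-\infty,0)$. With constant size $n$, the increments of the walk have a density. So $h(x+S_k)$, stopped at $t(-x)$, is a bounded martingale for almost every $x<0$. Letting $x\to-\infty$ gives $\zeta[n]=\zeta$. By Condition N, this cannot happen for all $n\in\G$. Hence there are $n\in\G$, $\varepsilon>0$ and a bounded set $B\subset(-\infty,0)$ of positive Lebesgue measure $|B|$ on which $h_n\ge h+\varepsilon$.

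By Lemma \ref{local} and \eqref{riem}, the expected number of $k<t$ with $U_k\in B$ is at least
\[
|B|\,E\sum_\W\pi_kw_k-o(1)=|B|/\chi-o(1).
\]
Let $j$ be the first look with $U_j\in B$. By \eqref{drift}, the conditional expected number of visits to $B$ from $j$ on is bounded. Therefore $P(j<t)\ge1/C$.

Consider the policy that draws all sizes from $p$, except that $\nu_{j+1}=n$ on $\{j<t\}$. Let $P'$ be the resulting probability under $H_1$. Then $P'\le P/p(n)$, so $P'(\mathcal E)\to1$. Also,
\[
E'h(U_t)=h(-b)+E[h_n(U_j)-h(U_j);\,j<t]\ge1+\varepsilon/C-o(1).
\]
The likelihood ratio at look $k$ is still $e^{S_k}$ under this policy. So the type I error probability is at least
\[
E'[e^{-S_t};\mathcal E]=\alpha E'[h(U_t);\mathcal E]\ge\alpha\big(1+\varepsilon/C-o(1)\big).
\]
This exceeds $\alpha$ for small $\alpha$, a contradiction. \qed

\end{document}
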